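# Adaptive Maximization without Observing Stochastic Item Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive maximization under a stochastic knapsack constraint, each selected item reveals a state and a cost. A doubly adaptive policy reacts to both, and a singly adaptive policy reacts only to the state. We ask how much extra capacity compensates for not seeing costs when the utility is monotone but has no other structure.

Let $B$ be the capacity, $\delta$ the largest item cost that can fit in it, and $\Delta$ the extra capacity. First, we present the TILT policy, which converts any doubly adaptive policy into a singly adaptive one without knowing the utility or the prior on states. It keeps half of the expected utility at capacity $3B$, and three quarters at $4B$. Next, we characterize the worst-case gap between the two kinds of policy. The gap is finite if and only if $\Delta>\delta$, so for unrestricted costs doubling the capacity is not enough and any larger factor is. For $\Delta\ge2\delta$ the gap is $\Theta(1+B\delta/\Delta^2)$. If $\Delta=\eta\sqrt{B\delta}$ and $\delta/B\to0$, it converges to exactly $\mathbf E[1/\Phi(Z+\eta)]$, where $Z$ is standard normal with distribution function $\Phi$.

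Our main tool is emulation with exponentially tilted costs. A reverse Chernoff inequality shows that one distribution of tilts offsets the risk of overflow for all item sequences at once.

## 1. Introduction

Parthasarathy (2020) studied adaptive maximization when every item has a random state and a random cost. States may be correlated, while costs are independent of each other and of the states. That paper distinguishes *singly adaptive* policies, which observe only states, from *doubly adaptive* policies, which also observe costs. Its analysis connects them by *policy emulation*: run a doubly adaptive policy, but show it freshly sampled costs in place of the real ones.

If the capacity constraint holds in expectation, emulation loses nothing, whatever the utility. Under a hard capacity, that paper obtains a constant factor by using adaptive submodularity. This suggests a question. *Is submodularity the reason that costs can be ignored, or can they always be ignored at the price of some extra capacity?*

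The question matters whenever costs are reported later than outcomes. **a) Viral marketing:** adoptions may be visible long before the expense of a free trial is known. **b) Active learning:** labels arrive at once, while labeling effort may be billed afterwards. **c) Routing:** a route may have to be fixed before any travel time is seen. In the last example the utility, reaching the destination, is far from submodular.

The difficulty is that a general utility can take all of its value from a rare event. Suppose $n$ items cost $0$ or $1$ with equal probability, $B=1$, and the utility is $1$ only if every item is kept. Plain emulation succeeds only when the sampled costs and the real costs both fit. For any fixed extra capacity, it loses a factor exponential in $n$.

### 1.1. Our Contributions

Suppose every cost is either at most $\delta$ or greater than $B$. This always holds with $\delta=B$. Let $\Gamma(B,\Delta,\delta)$ be the worst ratio, over monotone utilities, of the doubly adaptive optimum at capacity $B$ to the singly adaptive optimum at capacity $B+\Delta$.

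**1) Monotone Utility + Extra Capacity:** For $\Delta>\delta$, the TILT policy gives (Theorem 3)
$$\Gamma(B,\Delta,\delta)\le 1+\frac{B}{\sum_{i\ge1}(\Delta-i\delta)^+}.$$
With no restriction on costs, its guarantees are as follows.

| Capacity | $(2+\varepsilon)B$, $0<\varepsilon\le1$ | $3B$ | $4B$ | $5B$ |
|---|---|---|---|---|
| Fraction of utility kept | $\varepsilon/(1+\varepsilon)$ | $1/2$ | $3/4$ | $6/7$ |

**Significance:** Earlier bounds on the value of observing costs rely on the form of the utility. At $\Delta=0$, the gap for linear utilities is at most $4$ (Dean et al., 2008) and at least $1+1/e$ (Barak and Talgam-Cohen, 2026). For adaptive submodular utilities, the MIX policy of Parthasarathy (2020) bounds it by $6/(1-e^{-1/4})$. Bhalgat et al. (2011) and Li and Yuan (2013) use extra capacity for linear stochastic knapsack, but their policies observe costs. To our knowledge, ours is the first bound for all monotone utilities. It does not improve the constants for these special classes at $\Delta=0$.

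**2) Threshold + Order of the Gap:** We show that $\Gamma=\infty$ when $\Delta\le\delta$, and that $\Gamma=\Theta(1+B\delta/\Delta^2)$ when $\Delta\ge2\delta$ (Theorem 7). The lower bounds hold for deterministic monotone utilities. They also hold for additive utilities with correlated states.

**Significance:** For stochastic orienteering with additive rewards, the gap at $\Delta=0$ is $O(\log\log B)$ (Gupta et al., 2015) and is not constant (Bansal and Nagarajan, 2015). It becomes constant when travel and processing have separate budgets, by the approach of Guha and Munagala (2009). For general utilities, we locate the exact capacity above which the gap is bounded. We do not determine its rate of divergence as $\Delta\downarrow\delta$.

**3) Small Costs + Exact Gap:** If $\Delta=\eta\sqrt{B\delta}$ and $\delta/B\to0$, then $\Gamma\to\mathbf E[1/\Phi(Z+\eta)]$ (Theorem 8). For $\eta=1,2,3$, the limit is approximately $1.98$, $1.14$ and $1.02$.

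**Significance:** A vanishing fraction of extra capacity recovers almost all of the utility. A concentration bound on overflow gives only an additive error, proportional to the largest value of the utility. Our guarantee is multiplicative and has the optimal constant.

**4) Tilted Emulation:** TILT shows the emulated policy optimistic costs, drawn with a random exponential tilt. Averaging over tilts is the method of mixtures (Robbins, 1970), and resampling costs along a realized sequence is tangent decoupling (de la Peña and Giné, 1999). Our contribution is an explicit mixture whose likelihood ratio dominates the *reciprocal* of the probability that the real costs fit (Lemma 5).

### 1.2. Applications

TILT is a reduction. It needs a doubly adaptive policy and the cost distributions, and it transfers any guarantee that policy has. It applies in particular to adaptive weak submodular utilities (Fujii and Sakaue, 2019), with a loss that does not depend on the submodularity ratio.

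TILT selects only sequences that the given policy can select, so it preserves matroid, precedence and routing constraints. For example, consider an acyclic network with independent travel times, each observed on traversal. If adaptive routing arrives by time $B$ with probability $p$, then some fixed path arrives by time $3B$ with probability at least $p/2$, however small $p$ is. The same factors hold for stochastic orienteering with any monotone reward.

## 2. Preliminaries

**Adaptive Stochastic Optimization:** Each item $e$ of a finite set $E$ has a state $S(e)$ and a cost $C(e)\ge0$. All distributions have finite support. Costs are mutually independent and independent of $S$. An itemset $A$ has utility $f(A)=F(A,S)\ge0$ and cost $C(A)=\sum_{e\in A}C(e)$. Zero costs only simplify our examples: adding a small $\xi$ to every cost and $|E|\xi$ to each capacity does not change which sets fit.

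A subrealization $\varphi$ assigns states to a set $dom(\varphi)$ of items. We write $\varphi\subseteq S$ when $S$ agrees with it.

**Definition 1 (Golovin and Krause (2011))** *The utility $f$ is adaptive monotone if, for every item $e$ and every $\varphi$ of positive probability,*
$$\partial f(e|\varphi)\triangleq\mathbf E[f(dom(\varphi)\cup\{e\})-f(dom(\varphi))\mid\varphi\subseteq S]\ge0 .$$

**Problem Formulation:** All policies may be randomized, and all are truncated at their capacity. The first item that causes an overflow is discarded and the run ends. We write $f(\pi)$ for the utility of the items that $\pi$ keeps. For a singly adaptive policy, ending the run is the only effect of the real costs.

An instance has *cost bound* $\delta\in(0,B]$ if $\Pr[\delta<C(e)\le B]=0$ for every $e$. Let $\mathrm{OPT}_1(b)$ and $\mathrm{OPT}_2(b)$ be the singly and doubly adaptive optima at capacity $b$. For $\Delta\ge0$, define
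$$\Gamma(B,\Delta,\delta)\triangleq\sup\frac{\mathrm{OPT}_2(B)}{\mathrm{OPT}_1(B+\Delta)}.$$
The supremum is over adaptive monotone instances with cost bound $\delta$ and $\mathrm{OPT}_2(B)>0$. It is unchanged when $B,\Delta,\delta$ are scaled together.

**Emulators:** Let $\pi$ be doubly adaptive with capacity $B$. We may assume that $\pi$ never selects an item with $\Pr[C(e)\le\delta]=0$, since stopping has the same effect. For the other items, let $\bar C(e)$ be independent variables distributed as $C(e)$ conditioned on $C(e)\le\delta$. For a *fixed* set $A$, define
$$H(A)\triangleq\Pr[\bar C(A)\le B+\Delta].$$

A *reporter* is a randomized procedure that sees neither $S$ nor $C$. It is given items one at a time, and answers each with a possible value of $\bar C(e)$ or with "stop".

A reporter defines a singly adaptive *emulator* $\tau$ with capacity $B+\Delta$. In each iteration, $\tau$ obtains an item from $\pi$ and a cost from the reporter. It halts if either one stops or if the reported total exceeds $B$. Otherwise it selects the item and gives $\pi$ the real state and the reported cost.

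For a sequence $\sigma=(e_1,\dots,e_k)$ of distinct items, let $q(\sigma,x)$ be the probability that the reporter answers $x=(x_1,\dots,x_k)$ when given $\sigma$. Let $\bar p(\sigma,x)\triangleq\prod_j\Pr[\bar C(e_j)=x_j]$. For any policy $\rho$, let $P_\rho(\sigma|\phi)$ be the probability, given $S=\phi$, that $\rho$ begins with $\sigma$ and keeps all of its items.

**Lemma 2** *Let $\gamma\in(0,1]$. Suppose that*
$$q(\sigma,x)\ge\gamma\,\bar p(\sigma,x)/H(\{e_1,\dots,e_k\})\tag{1}$$
*whenever $\bar p(\sigma,x)>0$ and $\sum_jx_j\le B$. Then $P_\tau(\sigma|\phi)\ge\gamma P_\pi(\sigma|\phi)$ for all $\sigma,\phi$, and $\mathbf E[f(\tau)]\ge\gamma\,\mathbf E[f(\pi)]$ for every adaptive monotone $f$.*

**Proof** Fix $\sigma$, $\phi$ and the coins of $\pi$. Put $A=\{e_1,\dots,e_k\}$ and $p_A=\prod_{e\in A}\Pr[C(e)\le\delta]$. Let $\mathcal X$ be the set of possible cost vectors on which $\pi$ begins with $\sigma$ and keeps it. These vectors have sum at most $B$, and hence entries at most $\delta$. So $\pi$ keeps $\sigma$ with probability $p_A\sum_{x\in\mathcal X}\bar p(\sigma,x)$.

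Before truncation, $\tau$ begins with $\sigma$ with probability $\sum_{x\in\mathcal X}q(\sigma,x)$. Independently, the real costs of $A$ fit with probability at least $p_AH(A)$. Applying (1) and averaging over the coins proves the first claim.

For any policy $\rho$, the value $P_\rho(\sigma|\phi)$ depends only on the restriction $\varphi$ of $\phi$ to $e_1,\dots,e_{k-1}$. Summing utility increments therefore gives
$$\mathbf E[f(\rho)]=\mathbf E[f(\emptyset)]+\sum_{\sigma\ne\emptyset}\sum_\varphi\Pr[\varphi\subseteq S]\,P_\rho(\sigma|\varphi)\,\partial f(e_k|\varphi).$$
All terms are nonnegative, so the second claim follows. ■

## 3. TILT Policy

Let $\Delta>\delta$. For the integers $i\ge1$ with $i\delta<\Delta$, define
$$a_i\triangleq\Delta-i\delta,\qquad D\triangleq\sum_ia_i,\qquad\theta_i\triangleq a_i/D.$$
Let $\nu$ be the measure on $[0,\infty)$ with an atom of mass $1-\sum_i\theta_i^2$ at zero and density $\sum_i\theta_i^2(B+a_i)e^{-a_i\lambda}$ on $\lambda>0$. Its total mass is
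$$G\triangleq1+\sum_i\theta_i^2B/a_i=1+B/D.$$
Write $L_A(\lambda)\triangleq\mathbf E[e^{-\lambda\bar C(A)}]$. TILT, shown in Algorithm 1, draws one tilt and uses it for the entire run.

**Algorithm 1** TILT($\pi$) policy

> **Initialize:** draw $\lambda$ from $\nu/G$; set $s\leftarrow0$
>
> **while** $\pi$ proposes an item $e$:
> 1. Draw $x$ with probability $\Pr[\bar C(e)=x]\exp(-\lambda x)/L_{\{e\}}(\lambda)$.
> 2. If $s+x>B$, stop.
> 3. Select $e$, give $(S(e),x)$ to $\pi$, and set $s\leftarrow s+x$.

### 3.1. Analysis of TILT

**Theorem 3** *Let $f$ be adaptive monotone, let $\delta$ be a cost bound, and let $\Delta>\delta$. Let $\pi$ be any doubly adaptive policy with capacity $B$, and let $\tau$ be* TILT($\pi$) *with capacity $B+\Delta$. Then $\mathbf E[f(\tau)]\ge\mathbf E[f(\pi)]/G$. Consequently,*
$$\Gamma(B,\Delta,\delta)\le1+\frac BD\le1+\frac{2B\delta}{\Delta(\Delta-\delta)}.\tag{2}$$

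**Proof outline:** Lemma 4 compares the mass of a sum above a threshold with its mass in the next window of width $\delta$. Lemma 5 combines the windows that lie between $B$ and $B+\Delta$. The resulting inequality is condition (1) for TILT.

**Complete proof:** Let $X=\sum_jX_j$ be a sum of independent, finitely supported variables in $[0,\delta]$. Put $L(\lambda)=\mathbf E[e^{-\lambda X}]$. For $b>\min X$, define the finite quantity
$$J(b)\triangleq\int_0^\infty\frac{be^{-b\lambda}}{L(\lambda)}\,d\lambda=\int_0^\infty\frac{e^{-y}}{L(y/b)}\,dy .$$
The second expression shows that $J\ge1$ and that $J$ is non-increasing.

**Lemma 4** *For $b>\min X$, we have $\Pr[X>b]\le J(b)\Pr[b<X\le b+\delta]$.*

**Proof** Let $\Pr_\lambda$ have density $e^{-\lambda X}/L(\lambda)$ with respect to $\Pr$. The $X_j$ remain independent under $\Pr_\lambda$. The standard size-bias argument (see Arratia and Baxendale, 2015) gives
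$$\mathbf E_\lambda[X;\,X>b+\delta]\le\sum_j\mathbf E_\lambda[X_j;\,X-X_j>b]\le\mathbf E_\lambda[X]\,{\Pr}_\lambda[X>b].$$
Hence
$$-\frac d{d\lambda}{\Pr}_\lambda[X>b]=\mathbf E_\lambda[X;\,X>b]-\mathbf E_\lambda[X]\,{\Pr}_\lambda[X>b]\le\mathbf E_\lambda[X;\,b<X\le b+\delta].$$
As $\lambda\to\infty$, the measure $\Pr_\lambda$ concentrates on $\min X$, so $\Pr_\lambda[X>b]\to0$. Integrating over $\lambda\ge0$ yields
$$\Pr[X>b]\le\mathbf E[J(X);\,b<X\le b+\delta]\le J(b)\Pr[b<X\le b+\delta].\qquad■$$

**Lemma 5** *If $\min X\le B$, then*
$$\frac1{\Pr[X\le B+\Delta]}\le\int\frac{e^{-\lambda B}}{L(\lambda)}\,\nu(d\lambda).\tag{3}$$

**Proof** Put $t=\Pr[X>B+\Delta]$, $b_i=B+a_i$ and $w_i=\Pr[b_i<X\le b_i+\delta]$. The windows are disjoint subsets of $(B,B+\Delta]$, so $\sum_iw_i\le1-t$. Lemma 4 gives $t+w_i\le J(b_i)w_i$. Since $\sum_i\theta_i=1$, the Cauchy–Schwarz inequality gives
$$\sqrt t\le\sum_i\theta_i\sqrt{(J(b_i)-1)w_i}\le\Big(\sum_i\theta_i^2(J(b_i)-1)\Big)^{1/2}\sqrt{1-t}.$$
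Therefore
$$\frac1{1-t}=1+\frac t{1-t}\le1-\sum_i\theta_i^2+\sum_i\theta_i^2J(b_i).$$
The last expression is the integral in (3). ■

**Proof [Theorem 3]** Consider $\sigma,x$ as in Lemma 2, with itemset $A$ and reported total $s\le B$. Then $\min\bar C(A)\le B$, and Lemma 5 gives
$$\frac{q(\sigma,x)}{\bar p(\sigma,x)}=\frac1G\int\frac{e^{-\lambda s}}{L_A(\lambda)}\,\nu(d\lambda)\ge\frac1{G\,H(A)}.$$
So Lemma 2 applies with $\gamma=1/G$.

It remains to check that $D\ge\Delta(\Delta-\delta)/(2\delta)$. Equality holds when $\Delta$ is a multiple of $\delta$. Between consecutive multiples, the left side is linear in $\Delta$ and the right side is convex. ■

## 4. ENVELOPE Policy

We now give an emulator with the best possible worst-case guarantee. It may need exponential time, and we use it to characterize $\Gamma$.

For a possible value $s$ of $\bar C(A)$, set $V(A,s)=0$ if $s>B$. Otherwise define, by backward induction,
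$$V(A,s)\triangleq\max\Big\{\frac1{H(A)},\ \max_{e\notin A}\mathbf E\big[V(A\cup\{e\},s+\bar C(e))\big]\Big\}.\tag{4}$$
The inner maximum is omitted when no item remains. Algorithm 2 reweights costs by $V$, in the manner of normalized maximum likelihood coding (Shtarkov, 1987). By (4), the probabilities in its first step sum to at most one.

**Algorithm 2** ENVELOPE($\pi$) policy

> **Initialize:** $A\leftarrow\emptyset$, $s\leftarrow0$
>
> **while** $\pi$ proposes an item $e$:
> 1. Draw $x$ with probability $\Pr[\bar C(e)=x]\,V(A\cup\{e\},s+x)/V(A,s)$. With the remaining probability, stop.
> 2. Select $e$ and give $(S(e),x)$ to $\pi$.
> 3. Set $A\leftarrow A\cup\{e\}$ and $s\leftarrow s+x$.

### 4.1. Analysis of ENVELOPE

A *probing rule* has finitely many independent, finitely supported variables in $[0,\delta]$. It inspects them one at a time, deterministically but adaptively. It stops with an inspected set $A$ and an observed total $s$. Its *score* is
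$$\mathbf E\big[\mathbf 1_{s\le B}/H(A)\big].$$
As before, $H(A)$ is the probability that fresh copies of the variables in $A$ sum to at most $B+\Delta$. The rule that stops at once has score $1$.

**Theorem 6** *For every $\Delta\ge0$, the gap $\Gamma(B,\Delta,\delta)$ equals the supremum of the scores of probing rules. It is unchanged if utilities are restricted to be deterministic and monotone. It is also unchanged if they are restricted to be sums of nonnegative, state-dependent item rewards.*

**Proof outline:** ENVELOPE gives the upper bound. For the lower bound, we pay $1/H(A)$ for completing $A$ and use risky items to make a policy commit to one set. Barak and Talgam-Cohen (2026) similarly use terminal items and equalized options for linear utilities.

**Complete proof:** The reporting probabilities of ENVELOPE telescope. For a sequence with itemset $A$ and reported total $s\le B$,
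$$\frac{q(\sigma,x)}{\bar p(\sigma,x)}=\frac{V(A,s)}{V(\emptyset,0)}\ge\frac1{V(\emptyset,0)H(A)}.$$
By Lemma 2, the ratio of optima is at most $V(\emptyset,0)$. This is the score of the rule that follows the maximizers in (4).

Conversely, take a rule with positive score and regard its variables as item costs. Let $\mathcal A$ be the family of sets that it can output with $s\le B$, and let $h=\min_{A\in\mathcal A}H(A)>0$. A *key* is an additional item that costs $0$ with probability $\zeta$ and $B+\Delta+1$ otherwise. Keys respect the cost bound $\delta$.

*Deterministic utility.* Add a key $k_A$ for each $A\in\mathcal A$. With the convention $\max\emptyset=0$, set
$$f(T)=\max\{1/(\zeta H(A)):A\in\mathcal A,\ A\cup\{k_A\}\subseteq T\}.$$
Following the rule and then selecting $k_A$ earns the score.

A singly adaptive policy is now a mixture of fixed orders. Let $k_A$ be the first key of such an order. The set $A\cup\{k_A\}$ is kept with probability at most $\zeta H(A)$, and a second key is kept with probability at most $\zeta^2$. Hence $\mathrm{OPT}_1(B+\Delta)\le1+\zeta/h$. Let $\zeta\to0$.

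*Additive utility.* Fix an integer $N\ge1/h$. For each $A\in\mathcal A$ and $e\in A$, let the state of $e$ include an independent uniform $y_{A,e}\in\mathbb Z_N$. Add keys $k_{A,j}$ for $j\in\mathbb Z_N$. The state of $k_{A,j}$ is its reward, which is $1/(\zeta H(A))$ if $j=\sum_{e\in A}y_{A,e}$ and zero otherwise. Other items have zero reward. A doubly adaptive policy again earns the score.

Condition on the history of a singly adaptive policy, before truncation, when it selects its first key $k_{A,j}$. If all of $A$ has been selected, the key is kept with probability at most $\zeta H(A)$ and contributes at most $1$. Otherwise its reward is nonzero with probability $1/N$, and it contributes at most $1/(Nh)\le1$. Later keys contribute at most $\sum_{i\ge2}\zeta^i/(\zeta h)$, which tends to zero with $\zeta$. ■

#### 4.1.1. THRESHOLD AND ORDER OF THE GAP

**Theorem 7** *The gap $\Gamma(B,\Delta,\delta)$ is finite if and only if $\Delta>\delta$. For $\Delta\ge2\delta$,*
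$$\max\Big\{1,\ \frac{B\delta}{3\Delta^2}-\frac12\Big\}\le\Gamma(B,\Delta,\delta)\le1+\frac{4B\delta}{\Delta^2}.$$

**Proof outline:** Theorem 3 supplies the upper bounds, so we need only exhibit rules with large scores. The first rule waits until its observed total is less than half of what a fresh copy is likely to cost. It then chooses variables for which this difference decides feasibility. The second rule approximates a Poisson process.

**Complete proof:** Scale so that $\delta=1$.

*Divergence.* Scores are non-increasing in $\Delta$, so take $\Delta=1$. Fix integers $n,N$ and put $u_i=3^{i-N-1}$ for $1\le i\le N$. The rule has three stages.

1. Inspect constants of total value $B-1$.
2. Inspect $U_1,\dots,U_N$ in order until one is zero, where $U_i=0$ with probability $2^{-n}$ and $U_i=u_i$ otherwise. If none is zero, stop. If $U_i$ is the first zero, this stage has total $t_i=\sum_{l<i}u_l<u_i/2$.
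3. Inspect up to $n$ new variables, each equal to $0$ or $1-t_i$ with equal probability. Stop at the first nonzero one.

Given that stage 3 is reached, its first nonzero variable is the $j$th with probability $2^{-j}$. In that case $s=B$.

In a fresh copy of the inspected set, suppose that $U_i$ and two variables of stage 3 are nonzero. The total is then at least $B-1+u_i+2(1-t_i)>B+1$. Hence
$$H(A)\le2^{-n}+(j+1)2^{-j}\le(j+2)2^{-j}.$$
The score is therefore at least
$$\big(1-(1-2^{-n})^N\big)\sum_{j=1}^n\frac1{j+2}.$$
Letting $N\to\infty$ and then $n\to\infty$ shows that $\Gamma=\infty$.

*Order of the gap.* Let $\Delta\ge2$, $m=\lfloor B\rfloor$, $r=\lfloor\Delta\rfloor$ and $M=m+r$. Inspect the constant $B-m$. Then inspect Bernoulli($p$) variables until $m$ ones appear, using at most $\lceil p^{-2}\rceil$ variables.

As $p\to0$, the number inspected, multiplied by $p$, converges in distribution to a Gamma variable $T_m$ with shape $m$ and rate $1$. Write $\Pi(t)=\Pr[\mathrm{Poisson}(t)\le M]$. The Poisson limit and Fatou's lemma give
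$$\Gamma\ge\mathbf E\Big[\frac1{\Pi(T_m)}\Big]=\int_0^\infty\frac{t^{m-1}/(m-1)!}{\sum_{j=0}^Mt^j/j!}\,dt.\tag{5}$$
For $t>M$, the denominator is at most $(t^M/M!)/(1-M/t)$. Thus
$$\Gamma\ge\frac{M!}{(m-1)!}\int_M^\infty t^{-r-1}\Big(1-\frac Mt\Big)dt=\frac m{r(r+1)}\prod_{i=0}^{r-1}\Big(1-\frac iM\Big)\ge\frac m{r(r+1)}-\frac12.$$
The last step bounds the product below by $1-r(r-1)/(2M)$. Finally, $m\ge B/2$ and $r(r+1)\le3\Delta^2/2$. ■

#### 4.1.2. SMALL COSTS

Define $g(\eta)\triangleq\mathbf E[1/\Phi(Z+\eta)]$. By the Gaussian tail estimate and dominated convergence, $g$ is finite and continuous on $(0,\infty)$.

**Theorem 8** *For every $\eta>0$,*
$$\lim_{\delta/B\to0}\Gamma\big(B,\eta\sqrt{B\delta},\delta\big)=g(\eta).$$
*The limit is the same if instances are restricted to have all costs at most $\delta$.*

**Proof outline:** The lower bound comes from (5). For the upper bound, we approximate $1/H(A)$ by a function of the centered observed total and its accumulated variance. Lemma 9 shows that adding Gaussian variance increases this function in expectation. Lemma 10 limits the available variance and controls rare outcomes with large scores. The two lemmas and the final sentence of the theorem are proved in Appendix A.

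**Complete proof:** For the lower bound, take $\delta=1$ and $B\to\infty$ in (5). Then $(T_m-m)/\sqrt m$ converges in distribution to $Z$. Also, $\Pi(m+z\sqrt m)\to\Phi(\eta-z)$ locally uniformly in $z$. Fatou's lemma gives $\liminf\Gamma\ge g(\eta)$.

For the upper bound, rescale so that $B\delta=1$. Then $\Delta=\eta$ and $\delta\to0$. For a probing rule, let $\mu$ and $v$ be the sums of the means and variances of the inspected variables. Define
$$w\triangleq s-\mu,\qquad Y\triangleq\frac{\mathbf 1_{s\le B}}{H(A)},\qquad u(x,t)\triangleq\frac1{\Phi\big((x+\eta)/\sqrt t\big)}.$$
The variables lie in $[0,\delta]$, so $v\le\delta\mu=\mu/B$.

**Lemma 9** *For $0<t\le T$ and all $x$, we have $u(x,t)\le\mathbf E[u(x+\sqrt{T-t}\,Z,\,T)]$.*

**Lemma 10** *If $0<\theta\le1/(2\delta)$, every rule satisfies $\mathbf E[e^{\theta(\mu-B)};\,s\le B]\le e^{\theta^2}$. Moreover,*
$$\lim_{R\to\infty}\ \limsup_{\delta\to0}\ \sup_{\text{rules}}\mathbf E[(Y-R)^+]=0.$$

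By Theorem 6 and Lemma 10, it suffices to prove $\mathbf E[\min\{Y,R\}]\le g(\eta)+o(1)$ for each fixed $R$. All error terms below are uniform over rules.

Fix $T>1$ and $\varepsilon>0$. Choose $K$ large and $t_0\in(0,\min\{1,\eta^2/4\})$ small enough that
$$R\,(T/K^2+4t_0/\eta^2)\le\varepsilon,\qquad(1-4t_0/\eta^2)^{-1}\le1+\varepsilon.$$

*A good event.* The centered partial sums form a martingale, and the variance of each variable is known before it is inspected. Stopping before the accumulated variance exceeds $t$ and applying Chebyshev's inequality gives $\Pr[v\le t,\,|w|>y]\le t/y^2$. Lemma 10 with $\theta=1$ gives $\Pr[v>T,\,s\le B]\le e^{1-(T-1)B}=o(1)$.

Let $\mathcal G$ be the event that $s\le B$, $v\le T$, $|w|\le K$, and either $v>t_0$ or $|w|\le\eta/2$. The preceding estimates show that
$$R\,\Pr[\{s\le B\}\setminus\mathcal G]\le\varepsilon+o(1).\tag{6}$$

*A smooth bound.* For $a>0$ and $0\le t\le T$, define
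$$h_a(x)=\frac{1+a}{a+\Phi((x+\eta)/\sqrt T)},\qquad\psi_a(x,t)=\mathbf E[h_a(x+\sqrt{T-t}\,Z)].$$
We have $h_a\ge1$, and $h_a$ increases to $u(\cdot,T)$ as $a\downarrow0$. By Lemma 9 and monotone convergence, the increasing open sets $\{\psi_a>u-\varepsilon\}$ cover the compact rectangle $[-K,K]\times[t_0,T]$. Fix $a$ for which one of them covers it.

When $s\le B$, the value $H(A)$ is at least the probability that a fresh centered sum over $A$ is at most $w+\eta$. There are two cases on $\mathcal G$.

- If $v>t_0$, the Berry–Esseen theorem gives $H(A)\ge1/u(w,v)-O(\delta/\sqrt{t_0})$, and $u$ is bounded on the rectangle.
- If $v\le t_0$, Chebyshev's inequality gives $H(A)\ge1-4t_0/\eta^2$, and $\psi_a\ge1$.

In both cases,
$$Y\le\psi_a(w,v)+\varepsilon+o(1)\quad\text{on }\mathcal G.\tag{7}$$

*Taking expectations.* We use Lindeberg's replacement argument. The function $\psi_a$ has bounded derivatives of every order and satisfies $\partial_t\psi_a=-\frac12\partial_x^2\psi_a$. If $\xi$ has mean zero, variance $\omega$ and $|\xi|\le\delta$, Taylor's theorem gives
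$$\mathbf E[\psi_a(x+\xi,t+\omega)]=\psi_a(x,t)+O(\delta\omega)\qquad(t+\omega\le T).$$
Stop the rule before its variance would exceed $T$, and call the resulting pair $(w^*,v^*)$. Summing over its steps,
$$\mathbf E[\psi_a(w^*,v^*)]\le\psi_a(0,0)+O(\delta T)\le g(\eta/\sqrt T)+o(1).$$
On $\mathcal G$ we have $(w^*,v^*)=(w,v)$. Together with (6) and (7), this gives
$$\mathbf E[\min\{Y,R\}]\le g(\eta/\sqrt T)+2\varepsilon+o(1).$$
Let $\delta\to0$, and then $\varepsilon\to0$ and $T\downarrow1$. ■

## Appendix A. Proofs of Lemmas 9, 10 and the Last Claim of Theorem 8

**Proof [Lemma 9]** Define
$$M_\pm(x,t)=\int_0^\infty e^{\pm\theta(x+\eta)-\theta^2t/2}\,d\theta.$$
Completing the square shows that $u=1+M_-/M_+$. Let $W=x+\sqrt{T-t}\,Z$. Tonelli's theorem gives $\mathbf E[M_\pm(W,T)]=M_\pm(x,t)$.

Both $M_-$ and $1/M_+$ decrease in their first argument. Chebyshev's association inequality, followed by Jensen's inequality, gives
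$$\mathbf E\Big[\frac{M_-(W,T)}{M_+(W,T)}\Big]\ge\mathbf E[M_-(W,T)]\ \mathbf E\Big[\frac1{M_+(W,T)}\Big]\ge\frac{M_-(x,t)}{M_+(x,t)}.\qquad■$$

**Proof [Lemma 10]** Along a probing rule, $e^{-\lambda s}/L_A(\lambda)$ is a martingale with finitely many steps. Hence
$$\mathbf E[e^{-\lambda s}/L_A(\lambda)]=1.\tag{8}$$
Choose $\lambda=-\ln(1-\theta\delta)/\delta$, so that $\lambda\le\theta+\theta^2\delta$. Convexity gives $e^{-\lambda x}\le1-\theta x$ on $[0,\delta]$, and so $L_A(\lambda)\le e^{-\theta\mu}$. By (8) and $B\delta=1$,
$$\mathbf E[e^{\theta(\mu-B)};\,s\le B]\le e^{(\lambda-\theta)B}\le e^{\theta^2}.$$

For the second claim, fix $\Lambda>0$ and let $\delta\le\min\{\eta/2,\,1/\eta,\,1/(4\Lambda)\}$. Then $D\ge\eta^2/(4\delta)$ and $G\le1+4/\eta^2$. On $\{s\le B\}$, apply Lemma 5 and split its integral into the ranges $[0,\Lambda]$ and $(\Lambda,\infty)$. This gives $Y\le Y_1+Y_2$, with both terms set to zero when $s>B$.

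Jensen's inequality gives $L_A(\lambda)\ge e^{-\lambda\mu}$, so $Y_1\le Ge^{\Lambda(\mu-B)^+}\mathbf 1_{s\le B}$. The first claim then gives $\mathbf E[Y_1^2]\le G^2(1+e^{4\Lambda^2})$.

There are at most $\eta/\delta$ indices $i$, and $a_ie^{-a_i\Lambda}\le1/\Lambda$. By (8),
$$\mathbf E[Y_2]\le\nu((\Lambda,\infty))=\sum_i\frac{(B+a_i)a_ie^{-a_i\Lambda}}{D^2}\le\frac{(\eta/\delta)(B+\eta)}{\Lambda D^2}\le\frac{32}{\Lambda\eta^3}.$$
Finally, $(Y-R)^+\le Y_1^2/R+Y_2$. Let $\delta\to0$, then $R\to\infty$, and then $\Lambda\to\infty$. ■

**Proof [Theorem 8, last claim]** Only the lower bound needs an argument, because keys can cost more than $\delta$. Take $\delta=1$ and $\kappa=\lceil B^{2/3}\rceil$, and fix $K$. Use the Bernoulli rule of (5) for capacity $B-\kappa$, with $H$ computed at capacity $B-\kappa+\Delta$.

Retain in $\mathcal A$ only the outputs whose mean cost is within $K\sqrt B$ of $B-\kappa$. These sets are nested. For large $B$ and small $p$, the central limit theorem bounds the values $1/H(A)$ on $\mathcal A$ in terms of $K$ and $\eta$.

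In the deterministic construction of Theorem 6, replace each key by its own bundle of $\kappa$ items of cost $1$. Give value $1/H(A)$ to $A$ together with its bundle. As $p\to0$ and then $B\to\infty$, the doubly adaptive optimum is at least $\mathbf E[1/\Phi(Z+\eta);\,|Z|<K]-o(1)$.

For a fixed order, the first completed bundle contributes at most $1$ in expectation. To earn more, the order must keep two bundles and the smallest set $A_0\in\mathcal A$. This requires
$$C(A_0)\le\mathbf E[C(A_0)]-\kappa+(K+\eta)\sqrt B.$$
The variance of $C(A_0)$ is $O(B)$, so this event has probability $O(B^{-1/3})$. The singly adaptive optimum is therefore at most $1+o(1)$. Letting $K\to\infty$ completes the proof. ■
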